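# Pointwise consistency of online gradient descent and other kernel learning algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether least-square online gradient descent with a fixed Mercer kernel can learn every continuous regression function at every point of the support, for every marginal distribution. We show that this is impossible when the input space has topological dimension at least two. The obstruction applies to every kernel and to every algorithm whose output is a kernel expansion over the sample. On the cube $[0,1]^d$, $d\ge3$, it persists for regression functions with $(d-3)/2$ derivatives, whereas any smoothness above $d/2$ suffices for a suitable kernel. In dimension at most one we construct a kernel for which the averaged iterate, with Robbins–Monro step sizes, is always uniformly consistent on the support. With these step sizes the last iterate fails for every kernel, even on an interval.

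**Short Title:** Pointwise consistency of kernel learning

**Keywords and Phrases:** Online learning, reproducing kernel Hilbert space, uniform consistency, Lebesgue constant, topological dimension.

**AMS Subject Classification Numbers:** 68Q32, 62G08, 62L20, 41A05, 46E22.

## 1 Introduction

Fix a compact set $X\subset\mathbb R^d$ and a distribution $\rho$ on $X\times\mathbb R$ with $\int y^2d\rho<\infty$. Write $\rho_X$ for its marginal, $f_\rho(x)=\mathbb E[y|x]$ for its regression function and $\|\cdot\|_\rho$ for the norm of $\mathcal L^2_{\rho_X}$. A *Mercer kernel* $K$ on $X$ is continuous, symmetric and positive semi-definite. Its reproducing kernel Hilbert space is $\mathcal H_K$, and $K_x=K(x,\cdot)$. Given independent samples $(x_t,y_t)$ from $\rho$, the online gradient descent algorithm and its average are
$$f_1=0,\qquad f_{t+1}=f_t-\eta_t(f_t(x_t)-y_t)K_{x_t},\qquad \bar f_T=\frac1{s_T}\sum_{t\le T}\eta_tf_t,\tag{1.1}$$
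where $s_T=\sum_{t\le T}\eta_t$.

Ying and Pontil [20] proved two kinds of convergence for (1.1), each with suitable step sizes. The first is global. If $K$ is *universal*, meaning that $\mathcal H_K$ is dense in $\mathcal C(X)$, then $\mathbb E\|f_T-f_\rho\|_\rho^2\to0$ for every $\rho$. The second is local: it controls $|f_T(x)-f_\rho(x)|$ at individual points, but requires $f_\rho\in\mathcal H_K$.

It is natural to hope that continuity of $f_\rho$ is enough for the local statement if the kernel is chosen well. For bounded outputs, nearest neighbor estimates converge uniformly on the support of any $\rho_X$ under this assumption alone [3].

We settle the question for all kernels at once. The answer is determined by the topological dimension of $X$. From dimension two on, no choice of kernel, step sizes, regularization or loss function can succeed, because the form $\sum_tc_tK_{x_t}$ of the output is itself the obstruction. In high dimension, the smoothness needed to avoid it is almost that needed for membership of an RKHS.

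Section 2 states the results and relates them to earlier work. Section 3 reduces them to deterministic problems, and Section 4 contains the two basic estimates. Section 5 proves divergence in dimension at least two. Section 6 treats dimension one and the last iterate.

## 2 Main results

Put $\kappa=\sup_x\sqrt{K(x,x)}$. We call $K$ *strictly positive definite* if its Gram matrices at distinct points are invertible. Every universal kernel has this property.

We write $\dim$ for topological dimension [9]. Thus $\dim\emptyset=-1$, and $\dim Y\le m$ if $Y$ has a base of open sets whose boundaries have dimension at most $m-1$. In particular $\dim[0,1]^d=d$.

A *kernel machine* for $K$ is any rule producing
$$\hat f_T\in\operatorname{span}\{K_{x_1},\dots,K_{x_T}\},$$
with coefficients that are arbitrary measurable functions of the sample. It is *finitely consistent* if $\|\hat f_T-f_\rho\|_\rho\to0$ in probability whenever $\rho_X$ has finite support and $y=f_\rho(x)$.

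Finite consistency forces $K$ to be strictly positive definite. For such kernels it holds for (1.1) with the step sizes of [20, Theorems 2 and 5], for Tikhonov regularization with $\lambda_T\to0$, and for minimum norm interpolation.

In statements specific to (1.1) we assume
$$0<\eta_t\le\frac1{2\kappa^2},\qquad\sum_t\eta_t=\infty,\qquad\sum_t\eta_t^2<\infty.\tag{2.1}$$

### 2.1 Main theorems

The first result shows that a kernel machine which succeeds on finite sets must diverge somewhere, even without noise.

**Theorem 1.** *Let $\dim X\ge2$ and let $K$ be any strictly positive definite Mercer kernel. There are $f\in\mathcal C(X)$ and a nonempty set $D\subset X$ with the following property. For every finitely consistent kernel machine there is a discrete marginal $\rho_X$ with support $X$ such that, with $y=f(x)$, almost surely*
$$\limsup_{T\to\infty}|\hat f_T(x)|=\infty\qquad\text{for all }x\in D.$$
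*Moreover, $\hat f_T(x)$ is not bounded in probability for any $x\in D$. If $X$ is a cube, $D$ is a dense $G_\delta$ set.*

Let $\mathcal C^\alpha$ be the usual Hölder space on the cube. For integer $\alpha$ it means $\alpha$ continuous derivatives.

**Theorem 2.** *Let $X=[0,1]^d$ with $d\ge3$, and let $K$ be a strictly positive definite Mercer kernel. Theorem 1 holds with $f\in\mathcal C^\alpha$ in each of the following cases:*

*(a) $0\le\alpha\le(d-3)/2$;*

*(b) $0\le\alpha<(d-1)/2$, and each $K_z$ is locally Lipschitz on $X\setminus\{z\}$.*

Case (b) includes the Gaussian, Laplace and all Matérn kernels.

These exponents are close to the best possible. If $\alpha>d/2$, take a Matérn kernel whose RKHS is the Sobolev space of order $s\in(d/2,\alpha)$. Then $\mathcal C^\alpha\subset\mathcal H_K$, and Lemma 1 below gives uniform convergence on the support of every $\rho_X$. Hence the smoothness required by the best kernel machine lies between $(d-3)/2$ and $d/2$. We do not determine its exact value.

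For (1.1), divergence also occurs under a smooth density.

**Theorem 3.** *Let $X=[0,1]^d$ with $d\ge2$, let $K$ be universal and assume (2.1). There are a point $x_*$, a $\mathcal C^\infty$ density positive on $X\setminus\{x_*\}$, and $f\in\mathcal C(X)$ with the following property. For every $\rho$ with this marginal density and $f_\rho=f$, both $f_T(x_*)$ and $\bar f_T(x_*)$ are almost surely unbounded.*

The condition on the dimension in Theorem 1 is exact.

**Theorem 4.** *Let $\dim X\le1$. There is a universal Mercer kernel on $X$ such that, under (2.1) and for every $\rho$ with $f_\rho\in\mathcal C(X)$,*
$$\sup_{x\in\operatorname{supp}\rho_X}|\bar f_T(x)-f_\rho(x)|\to0\qquad\text{almost surely}.$$

Averaging cannot be omitted here.

**Theorem 5.** *Let $X$ be uncountable, let $K$ be any strictly positive definite Mercer kernel and assume (2.1). There are a marginal with support $X$, a function $f\in\mathcal C(X)$ and a point $x_*$ such that $f_T(x_*)$ is almost surely unbounded for every $\rho$ with this marginal and $f_\rho=f$.*

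For strictly positive definite $K$ and finite $S\subset X$, let $I_Sf$ be the element of $\operatorname{span}\{K_x:x\in S\}$ that agrees with $f$ on $S$. The norm of $I_S$ on $\mathcal C(X)$ is its *Lebesgue constant*.

**Corollary 1.** *The following statements are equivalent.*

1. *$\dim X\le1$.*
2. *Some kernel machine, for some Mercer kernel, converges in probability to $f_\rho$ at each point of $\operatorname{supp}\rho_X$ whenever $f_\rho$ is continuous and $y=f_\rho(x)$.*
3. *Some Mercer kernel satisfies the conclusion of Theorem 4.*
4. *Some strictly positive definite Mercer kernel has Lebesgue constants bounded over all finite subsets of $X$.*

### 2.2 Comparisons and discussions

Later work on (1.1) obtained capacity dependent rates [4], almost sure convergence of the risk [13], and convergence in $\mathcal H_K$ with decaying step sizes [7]. For Tikhonov regularization, uniform rates outside $\mathcal H_K$ follow from embedding and source conditions that tie $K$ and $f_\rho$ to $\rho_X$ [5]. Theorem 2 limits what can be achieved when $\rho_X$ is unrestricted.

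Steinwart [17] proved that no RKHS contains all continuous functions on an uncountable compact metric space. Schölpple and Steinwart [15] identified the role of the exponent $d/2$ in embedding smoothness classes into an RKHS with bounded kernel. Such results do not exclude consistency, as Theorem 4 illustrates. Our use of random signs in Proposition 3 is the familiar device behind obstructions of this kind. The new step is to apply it on level sets, averaged over directions.

In interpolation theory, Lebesgue constants are bounded for certain Sobolev kernels on quasi-uniform nodes [8]. Song, Zhang and Hickernell [16] based their $\ell^1$ representer theorem on kernels with Lebesgue constant at most one for all nodes, and gave examples on the line. Corollary 1 shows that no continuous, strictly positive definite example exists on a square, even if one is replaced by any finite bound.

Yakowitz and Szidarovszky [19] claimed pointwise consistency of kriging for all continuous paths under conditions on the covariance. Vazquez and Bect [18] pointed out that the claim was erroneous. The proof of Theorem 1 gives, for every continuous strictly positive definite covariance on a square, a dense sequence of nodes and a continuous function for which kriging diverges. To our knowledge, no obstruction covering all kernels was known.

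Several ingredients are classical:

- Lemma 2 is a form of Nöbeling's projection theorem.
- Section 4 uses the $\mathcal L^2$ smoothing of the Radon transform.
- The kernel of Theorem 4 draws on resistance forms [10] and on Laakso's construction [12].
- The Bessel formulas in Section 6 are of the type used for inverses of semigroup generators [2, 6].

Our results concern a fixed kernel, and do not cover bandwidths that shrink with $T$. They make no claim about convergence $\rho_X$-almost everywhere, or about densities bounded away from zero. They do imply divergence of the test error under a change of marginal that preserves null sets; see Remark 1.

## 3 Reduction to deterministic problems

For closed $A\subset X$, let $P_A$ be the orthogonal projection of $\mathcal H_K$ onto the closed span of $\{K_x:x\in A\}$. Then $P_Ah=h$ on $A$, and
$$\|P_Ah\|_K=\sup\{\|P_Sh\|_K:S\subset A\text{ finite}\}.\tag{3.1}$$
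For strictly positive definite $K$ and finite $S$, we have $P_Sh=I_Sh$.

### 3.1 Kernel machines and interpolation

Let $K$ be strictly positive definite and let $B$ be a Banach space continuously embedded in $\mathcal C(X)$. Set
$$\Lambda_B(S,x)=\sup\{|I_Sf(x)|:\|f\|_B\le1\}.$$

**Proposition 1.** *Let $X'\subset X$ be nonempty and closed. Suppose that, for every finite $A\subset X$ and every nonempty relatively open $V\subset X'$,*
$$\sup\{\Lambda_B(S,x):S\supset A\text{ finite},\ x\in V\}=\infty.\tag{3.2}$$
*Then the divergence statements of Theorem 1 hold for some $f\in B$ and a dense $G_\delta$ subset $D$ of $X'$.*

*Proof.* List a countable base of $X'$ as $V_1,V_2,\dots$, with each member occurring infinitely often. By (3.2) there are increasing finite sets $S_n$, with union dense in $X$, such that $\sup_{x\in V_n}\Lambda_B(S_n,x)\ge n$.

For each base set $V$, the Banach–Steinhaus theorem shows that $\sup_n\sup_V|I_{S_n}f|=\infty$ for all $f$ outside a meagre subset of $B$. Choose one $f$ for which this holds for every base set. The sets $\{x\in X':\sup_n|I_{S_n}f(x)|>N\}$ are open and dense in $X'$. Let $D$ be their intersection over $N\in\mathbb N$.

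Now fix the machine. If the marginal has finite support $S$, then $\hat f_T-I_Sf=I_S(\hat f_T-f)$. Finite consistency therefore gives $\|\hat f_T-I_Sf\|_\infty\to0$ in probability.

Let $\mu_1$ be uniform on $S_1$. Given $\mu_n$ with support $S_n$, choose $T_n>T_{n-1}$ such that the event
$$E_n=\{\|\hat f_{T_n}-I_{S_n}f\|_\infty>1\}$$
has probability at most $2^{-n}$ under the marginal $\mu_n$. Put
$$\varepsilon_n=2^{-n}/T_n,\qquad \mu_{n+1}=(1-\varepsilon_n)\mu_n+\varepsilon_n\operatorname{Unif}(S_{n+1}).$$

These measures converge in total variation to a measure $\rho_X$ whose atoms are exactly the points of $\bigcup_nS_n$. The distance from $\rho_X$ to $\mu_n$ is at most $2^{1-n}/T_n$. Hence $E_n$ has probability at most $3\cdot2^{-n}$ under $\rho_X$, and almost surely only finitely many $E_n$ occur. On this event, for each $x\in D$, $|\hat f_T(x)|$ tends to infinity along a deterministic subsequence. $\square$

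**Remark 1.** By density and continuity there are atoms $a_k$ and indices $n_k\to\infty$ with $|I_{S_{n_k}}f(a_k)|\ge4^k$. The test distribution $Q=\frac12(\rho_X+\sum_{k\ge1}2^{-k}\delta_{a_k})$ has the same null sets as $\rho_X$. Nevertheless $\limsup_T\int|\hat f_T-f|\,dQ=\infty$ almost surely.

### 3.2 The learning sequence and the gradient flow

For a finite measure $\mu$, put $L_\mu f=\int f(x)K_x\,d\mu(x)$ and
$$u_\mu(s)f=(I-e^{-sL_\mu})f,\qquad \bar u_\mu(s)f=\int_0^1u_\mu(rs)f\,dr=q(sL_\mu)f,$$
where $q(z)=1-(1-e^{-z})/z$. Both are defined by power series without constant term, so they are elements of $\mathcal H_K$. Multiplying $\mu$ by a constant only rescales $s$. We shall use three facts.

**(F1)** For fixed $s$ and $f\in\mathcal C(X)$, their values at $x$ are jointly continuous in $(\mu,x)$, with the weak topology on measures. Indeed, each term of the series integrates a continuous function against a product of copies of $\mu$.

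**(F2)** For $h\in\mathcal H_K$, both converge in $\mathcal H_K$ to $P_{\operatorname{supp}\mu}h$ as $s\to\infty$. Indeed, $L_\mu$ is positive on $\mathcal H_K$, and its null space consists of the functions vanishing on $\operatorname{supp}\mu$.

**(F3)** Both are Lipschitz functions of $s$ with values in $\mathcal H_K$. This follows from the spectral bound
$$\|p(L_\mu)f\|_K\le\sup_{0<\lambda\le\kappa^2}\lambda^{-1/2}|p(\lambda)|\,\|f\|_{\mathcal L^2_\mu},\tag{3.3}$$
valid for probability measures $\mu$ and entire $p$ with $p(0)=0$.

The next lemma uses the error decomposition of [20].

**Lemma 1.** *Under (2.1), almost surely*
$$\|f_{T+1}-u_{\rho_X}(s_T)f_\rho\|_K\to0,\qquad\|\bar f_T-\bar u_{\rho_X}(s_T)f_\rho\|_K\to0.$$

*Proof.* Write $L=L_{\rho_X}$ and $\mathcal E(f)=\int(f(x)-y)^2d\rho$. Expanding one step and using $L\ge0$ gives $\mathbb E\mathcal E(f_{t+1})\le(1+\kappa^4\eta_t^2)\mathbb E\mathcal E(f_t)$. Thus $\sup_t\mathbb E\mathcal E(f_t)<\infty$.

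The fluctuation $n_t=f_t-\mathbb Ef_t$ satisfies
$$n_{t+1}=(I-\eta_tL)n_t+\eta_t\mathcal B_t,\qquad\mathcal B_t=L(f_t-f_\rho)+(y_t-f_t(x_t))K_{x_t}.$$
Here $\mathcal B_t$ is a martingale difference with conditional second moment at most $\kappa^2\mathcal E(f_t)$. Consequently
$$\mathbb E[\|n_{t+1}\|_K^2\mid\text{past}]\le\|n_t\|_K^2+\kappa^2\eta_t^2\mathcal E(f_t).$$
The last terms have summable expectations, so $\|n_t\|_K^2$ converges almost surely [14]. Also,
$$\mathbb E\|n_{T+1}\|_K^2=\sum_{t\le T}\eta_t^2\,\mathbb E\Big\|\prod_{j=t+1}^T(I-\eta_jL)\mathcal B_t\Big\|_K^2\to0$$
by dominated convergence, since $\mathcal B_t\perp\ker L$ almost surely. Hence $n_t\to0$ almost surely.

Next, $\mathbb Ef_{T+1}=(I-\prod_{t\le T}(I-\eta_tL))f_\rho$. Since $1-a\ge e^{-a-a^2}$ on $[0,1/2]$, for $0\le\lambda\le\kappa^2$ we have
$$0\le e^{-s_T\lambda}-\prod_{t\le T}(1-\eta_t\lambda)\le\lambda^2e^{-s_T\lambda}\sum_t\eta_t^2.$$
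With (3.3) this proves the first assertion. The second follows by averaging, since by (F3) the Riemann sum error is $O(s_T^{-1}\sum_t\eta_t^2)$. $\square$

## 4 Level sets and basic estimates

Let $A\subset X$ be closed and put $G_z=K_z-P_AK_z$. These functions vanish on $A$, and $G_z(x)=\langle G_z,G_x\rangle_K$.

For compact $U\subset X\setminus A$, call $(A,U)$ *admissible* if the functions $G_z$, $z\in U$, are linearly independent and $h_0:=G_{z_0}$ is positive on $U$ for some $z_0\in U$. If $A$ is finite and $K$ is strictly positive definite, every sufficiently small compact set containing a given $z_0\notin A$ forms an admissible pair with $A$.

Let $\mathcal G$ be the space of finite sums $h=\sum_ic_iG_{z_i}$ with distinct $z_i\in U$, and put $\|h\|_1=\sum_i|c_i|$. For closed $A'\supset A$, the function $P_{A'}h$ vanishes on $A$. Therefore
$$\|P_{A'}h\|_K^2=\langle P_{A'}h,h\rangle_K=\sum_ic_i\,(P_{A'}h)(z_i).\tag{4.1}$$

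This identity turns a pointwise bound on interpolants into a bound on their squared norm which is *linear* in the data. We show that such a bound cannot hold on level sets in all directions.

### 4.1 Coordinates made from kernel sections

We use two standard facts [9]. Dimension is monotone under inclusion. A separable metric space that is a countable union of closed sets of dimension at most $m$ has dimension at most $m$ (the sum theorem).

**Lemma 2.** *Let countably many continuous functions $F_j$ separate the points of a compact metric space $Y$. If $\dim Y\ge m\ge1$, then some $m$ of them map $Y$ onto a set of positive Lebesgue measure in $\mathbb R^m$.*

*Proof.* Suppose all $m$-tuples have null images. We prove $\dim Y\le m-1$ by induction on $m$.

Fix $j$. If $m=1$, the set $\{F_j=a\}$ is empty for almost every $a$. If $m>1$, Fubini's theorem shows that, for almost every $a$, all $(m-1)$-tuples map it onto null sets. In both cases it has dimension at most $m-2$.

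Finite intersections of sets $\{a<F_j<b\}$, with such levels $a,b$, form a base of $Y$. Their boundaries lie in finite unions of these level sets, and so have dimension at most $m-2$. $\square$

For an admissible pair we take $F_j=G_{z_j}/h_0$, with $(z_j)_{j\ge1}$ dense in $U$. These functions separate the points of $U$. Otherwise, for some $x\ne x'$, we would have $G_z(x)/h_0(x)=G_z(x')/h_0(x')$ for all $z\in U$. Taking $z=x,x'$ would make the Gram matrix of $G_x,G_{x'}$ singular.

We also recall that a continuous map on a compact subset of $\mathbb R^d$ has a Borel right inverse on its image, given by the lexicographically least preimage.

### 4.2 Estimate for continuous data

**Proposition 2.** *Let $(A,U)$ be admissible and $\dim U\ge2$. There is no constant $C$ such that*
$$\|P_Sh\|_K^2\le C\|h\|_1\max_S|h|\qquad\text{for all }h\in\mathcal G\text{ and finite }S\subset U.\tag{4.2}$$

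*Proof.* Suppose (4.2) holds. By (3.1) it holds for all closed $S\subset U$. Lemma 2 gives two of the functions $G_z$, say $h_1,h_2$, such that $F=(h_1,h_2)/h_0$ has an image $E=F(U)$ of positive area.

Let $\sigma:E\to U$ be a Borel right inverse of $F$. Define the bounded $\mathcal H_K$-valued function
$$\Psi(y)=K_{\sigma(y)}/h_0(\sigma(y))\quad(y\in E),\qquad\Psi(y)=0\quad(y\notin E).$$
For a unit vector $\theta$ and $a\in\mathbb R$, let $\mathcal R(\theta,a)$ be the integral of $\Psi$ along the line $\theta\cdot y=a$. Let $\ell(\theta,a)$ be the length of the part of $E$ on that line. Put $b=\max_E|y|$.

For $0<\varepsilon\le1$ and $|a|\le b+1$, set
$$h=\theta_1h_1+\theta_2h_2-ah_0,\qquad Z=\{x\in U:|\theta\cdot F(x)-a|\le\varepsilon\},\qquad g=P_Zh.$$
By (4.2), $\|g\|_K^2\le C'\varepsilon$, uniformly in $\theta$ and $a$. Since $g=h$ on $Z$, we have $\langle g,\Psi(y)\rangle_K=\theta\cdot y-a$ whenever $y\in E$ and $|\theta\cdot y-a|\le\varepsilon$. Thus
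$$\langle g,\mathcal R(\theta,a+\varepsilon)-\mathcal R(\theta,a)\rangle_K=\varepsilon\,\ell(\theta,a+\varepsilon),$$
and so
$$\|\mathcal R(\theta,a+\varepsilon)-\mathcal R(\theta,a)\|_K^2\ge\varepsilon\,\ell(\theta,a+\varepsilon)^2/C'.$$
Since $\int\ell(\theta,a)^2da\ge|E|^2/(2b)$, the quantity
$$\Delta(\varepsilon)=\frac1\varepsilon\int_{S^1}\int_{\mathbb R}\|\mathcal R(\theta,a+\varepsilon)-\mathcal R(\theta,a)\|_K^2\,da\,d\theta$$
is bounded away from zero.

On the other hand, the Fourier transform of $\mathcal R(\theta,\cdot)$ is $\tau\mapsto\widehat\Psi(\tau\theta)$. Plancherel's theorem and polar coordinates give
$$\Delta(\varepsilon)=\frac1\pi\int_{\mathbb R^2}\frac{|e^{i\varepsilon|\xi|}-1|^2}{\varepsilon|\xi|}\,\|\widehat\Psi(\xi)\|_K^2\,d\xi.$$
The fraction is at most $2$ and tends to zero pointwise as $\varepsilon\to0$. Since $\widehat\Psi$ is square integrable, $\Delta(\varepsilon)\to0$. This is a contradiction. $\square$

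### 4.3 Estimate for smooth data

For smooth data we replace strips by the sets on which a smooth function coincides with a kernel expansion.

**Proposition 3.** *Let $X,K,\alpha$ be as in Theorem 2. Let $(A,U)$ be admissible, with $A$ finite and $U$ a $d$-dimensional cube with sides parallel to the axes. There is no constant $C$ such that*
$$\|P_Sh\|_K^2\le C\|h\|_1\|f\|_{\mathcal C^\alpha}\tag{4.3}$$
*whenever $h\in\mathcal G$, $f\in\mathcal C^\alpha$ vanishes on $A$, and $f=h$ on the finite set $S\subset U$.*

*Proof.* Suppose (4.3) holds. Again it extends to closed $S$. Below, $C$ may change from line to line, but is independent of $\delta$, $R$, $\theta$ and the random signs.

*Step 1: a reference measure.* Write $x=(v,u)\in\mathbb R^3\times\mathbb R^{d-3}$. Apply Lemma 2 with $m=3$ to each slice of $U$ with $u$ fixed. There are only countably many triples, so Fubini's theorem gives one triple $F=(h_1,h_2,h_3)/h_0$ for which $x\mapsto(F(x),u)$ maps $U$ onto a set of positive measure.

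The same is then true of some compact $U'\subset U$ avoiding the centers of $h_0,\dots,h_3$. Transport normalized Lebesgue measure on the image of $U'$ by a Borel right inverse. This gives a probability measure $\nu$ on $U'$ under which $(F(x),u)$ has a bounded density with bounded support.

Put
$$\omega(\delta)=\sup\{|F(x)-F(x')|:x,x'\in U',\ |x-x'|_\infty\le2\delta\}.$$
Then $\omega(\delta)\to0$. In case (b), $F$ is Lipschitz on $U'$, so $\omega(\delta)=O(\delta)$. In both cases
$$\delta^{d-3-2\alpha}\omega(\delta)^2\to0\qquad(\delta\to0).\tag{4.4}$$

*Step 2: the data.* Choose $\psi\in\mathcal C_c^\infty((-1,1)^d)$ with $\sum_{j\in\mathbb Z^d}\psi(\cdot-j)^2=1$. With independent uniform signs $\epsilon_j$, let
$$w(x)=\sum_j\epsilon_j\psi(x/\delta-j),\qquad f=\delta^\alpha w,$$
summing over the terms whose supports meet $U$. For small $\delta$, the function $f$ vanishes on $A$, and $\|w\|_\infty+\|f\|_{\mathcal C^\alpha}\le C$.

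For $x,x'\in U$ we have $\mathbb Ew(x)^2=1$ and $|\mathbb Ew(x)w(x')|\le1$. The latter expectation vanishes if $|x-x'|_\infty>2\delta$.

*Step 3: level sets.* For $R\ge1$ and $\theta\in S^2$, define on $U$
$$\varepsilon=\delta^\alpha/R,\qquad r=w/h_0,\qquad\phi_\theta=\theta\cdot F-\varepsilon r.$$
The values of $\phi_\theta$ lie in a fixed bounded interval. On $Z_a=\{\phi_\theta=a\}$, the function $f$ coincides with
$$h=R(\theta_1h_1+\theta_2h_2+\theta_3h_3-ah_0).$$
By (4.3), it therefore coincides there with $g_a=P_{Z_a}h$, and $\|g_a\|_K\le C\sqrt R$.

Let $\nu_a$ be the conditional distribution of $\nu$ given $\phi_\theta=a$. For almost every $a$ under the law of $\phi_\theta$, it is carried by $Z_a$. Hence
$$\int wf\,d\nu_a=\Big\langle g_a,\int w(x)K_x\,d\nu_a\Big\rangle_K\le C\sqrt R\,\Big\|\int w(x)K_x\,d\nu_a\Big\|_K.$$

Integrate over $a$. The integral of the last norm is the total variation of the $\mathcal H_K$-valued measure $m_\theta$ obtained by pushing $w(x)K_x\,d\nu$ forward under $\phi_\theta$. If $\widehat m_\theta$ is square integrable, then $m_\theta$ has a square integrable density on the fixed interval. The Cauchy–Schwarz inequality and Plancherel's theorem then give
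$$\delta^{2\alpha}\Big(\int w^2d\nu\Big)^2\le CR\int_{\mathbb R}\|\widehat m_\theta(\tau)\|_K^2\,d\tau.\tag{4.5}$$
If $\widehat m_\theta$ is not square integrable, (4.5) is trivial.

*Step 4: averaging over directions.* We have $\widehat m_\theta(\tau)=W(\tau\theta,\varepsilon\tau)$, where
$$W(\xi,t)=\int e^{-i\xi\cdot F(x)+itr(x)}w(x)K_x\,d\nu(x).$$
The law of $F$ has a bounded density with bounded support, and $r,w,K_x$ are bounded. By Plancherel's theorem,
$$\int_{\mathbb R^3}\|\partial_t^kW(\xi,t)\|_K^2\,d\xi\le C\qquad(k=0,1,2;\ t\in\mathbb R).$$
A supremum over an interval is at most the value at an endpoint plus the integral of the norm of the derivative. Hence the functions
$$M_0(\xi)=\sup_{|t|\le1}\|\partial_tW(\xi,t)\|_K,\qquad M_n(\xi)=\sup_{n\le|t|\le n+1}\|W(\xi,t)\|_K\quad(n\ge1)$$
are uniformly bounded in $\mathcal L^2(\mathbb R^3)$.

For $\varepsilon|\tau|\le1$,
$$\|\widehat m_\theta(\tau)\|_K\le\|W(\tau\theta,0)\|_K+\varepsilon|\tau|M_0(\tau\theta).$$
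For $n\le\varepsilon|\tau|\le n+1$ with $n\ge1$,
$$\|\widehat m_\theta(\tau)\|_K\le\frac{\varepsilon|\tau|}{n}M_n(\tau\theta).$$
Polar coordinates in $\mathbb R^3$ and $\sum n^{-2}<\infty$ now yield
$$\int_{S^2}\int_{\mathbb R}\|\widehat m_\theta(\tau)\|_K^2\,d\tau\,d\theta\le C\int_{\mathbb R^3}\frac{\|W(\xi,0)\|_K^2}{|\xi|^2}\,d\xi+C\varepsilon^2.\tag{4.6}$$

The Fourier transform of $|\xi|^{-2}$ is $2\pi^2/|y|$. The integral on the right of (4.6) therefore equals
$$2\pi^2\iint\frac{w(x)w(x')K(x,x')}{|F(x)-F(x')|}\,d\nu(x)\,d\nu(x').$$
After taking expectations, only pairs with $|x-x'|_\infty\le2\delta$ contribute. For fixed $x$, the point $(F(x'),u')$ then lies in the product of a ball of radius $\omega(\delta)$ about $F(x)$ and a cube of side $4\delta$. Its density is bounded, so the expectation is at most $C\delta^{d-3}\omega(\delta)^2$.

Finally, $\mathbb E(\int w^2d\nu)^2\ge1$. Averaging (4.5) over $\theta$ and the signs, and dividing by $\delta^{2\alpha}$, gives
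$$1\le CR\,\delta^{d-3-2\alpha}\omega(\delta)^2+C/R.$$
Fix $R>2C$ and let $\delta\to0$. This contradicts (4.4). $\square$

## 5 Proofs of the divergence results

**Proof of Theorem 1.** Let $O$ be the union of the open subsets of $X$ of dimension at most one. By the sum theorem, $\dim O\le1$. So $X'=X\setminus O$ is closed and nonempty.

If $V$ is open in $X$ and $\dim(V\cap X')\le1$, the sum theorem gives $\dim V\le1$, and hence $V\subset O$. Thus every nonempty relatively open subset of $X'$ has dimension at least two. For a cube, $X'=X$.

We verify (3.2) with $B=\mathcal C(X)$. Suppose the supremum there is $C<\infty$ for some $A,V$. Intersecting $X'$ with a small closed ball centered in $V\setminus A$ gives an admissible pair $(A,U)$ with $U\subset V$ and $\dim U\ge2$.

Given $h\in\mathcal G$ and finite $S\subset U$, let $f$ be $h$ truncated at the levels $\pm\max_S|h|$. Then $f=h$ on $A\cup S$. By (4.1),
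$$\|P_Sh\|_K^2\le\|P_{A\cup S}h\|_K^2=\sum_ic_i\,I_{A\cup S}f(z_i)\le C\|h\|_1\|f\|_B.\tag{5.1}$$
This contradicts Proposition 2. Proposition 1 completes the proof. $\square$

**Proof of Theorem 2.** Take $B=\mathcal C^\alpha$ and $X'=X$. If (3.2) fails, choose a small cube $U\subset V$ with $(A,U)$ admissible. Then (5.1) holds for all $f,h,S$ as in Proposition 3, contradicting that proposition. Again Proposition 1 applies. $\square$

**Proof of Theorem 3.** For closed $A'$ put
$$\Lambda(A',z)=\sup\{|P_{A'}h(z)|:h\in\mathcal H_K,\ \textstyle\sup_{A'}|h|\le1\}.$$
This is at most one for $z\in A'$. Let $Q$ be a closed cube in the interior of $X$, and let $A=X\setminus\operatorname{int}Q$. We claim that $\Lambda(A',z)$ is unbounded as $z$ ranges over $\operatorname{int}Q$ and $A'$ ranges over unions of $A$ with finitely many closed balls in $\operatorname{int}Q$, possibly none.

Suppose it is bounded by $C$. Taking $A'=A$, the Hahn–Banach and Riesz theorems give finite signed measures $\nu_z$ on $A$ with $G_z=K_z-\int K_x\,d\nu_z$. By universality, no nonzero measure annihilates $\mathcal H_K$. Hence the $G_z$, $z\in\operatorname{int}Q$, are linearly independent, and there is an admissible pair $(A,U)$ with $U$ a cube.

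For finite $S\subset U$, let $A'$ be the union of $A$ with small balls about the points of $S$. By (4.1),
$$\|P_Sh\|_K^2\le C\|h\|_1\sup_{A'}|h|\qquad(h\in\mathcal G).$$
Shrinking the balls gives (4.2), contrary to Proposition 2. This proves the claim.

Let $\bar M(\mu,s,z)$ be the norm of the functional $f\mapsto\bar u_\mu(s)f(z)$ on $\mathcal C(X)$. By (F1), it is lower semicontinuous in $(\mu,z)$. The functional depends only on the values of $f$ on $\operatorname{supp}\mu$, so (F2) gives
$$\liminf_{s\to\infty}\bar M(\mu,s,z)\ge\Lambda(\operatorname{supp}\mu,z).$$

We construct nested closed cubes $Q_n$ and smooth functions $p_n\ge0$ vanishing exactly on $Q_n$, starting with any such pair with $Q_1$ interior to $X$. Given $p_n$, the claim provides a smooth $b_n\ge0$ supported in $\operatorname{int}Q_n$, a point $z_n\in\operatorname{int}Q_n\setminus\operatorname{supp}b_n$ and a time $\tau_n$ such that
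$$\bar M((p_n+b_n)dx,\tau_n,z_n)>n.$$
We may take $b_n$ arbitrarily small in $\mathcal C^n$, since the claim depends only on its support.

This inequality persists when the density changes by less than some $r_n>0$ in $\mathcal L^1$ and the point varies in a small closed cube $Q_{n+1}$ about $z_n$. Take this cube inside $\operatorname{int}Q_n\setminus\operatorname{supp}b_n$, with diameter at most $1/n$. Put $p_{n+1}=p_n+b_n+b_n'$, where $b_n'\ge0$ is smooth and vanishes exactly on $Q_{n+1}$.

Choose the increments successively so small that $\|b_n\|_{\mathcal C^n}+\|b_n'\|_{\mathcal C^n}\le2^{-n}$, and that all increments after $b_n$ have total $\mathcal L^1$ norm below $r_n$. The limit $p$ is smooth and vanishes only at the point $x_*\in\bigcap_nQ_n$. Moreover, $\bar M(p\,dx,\tau_n,x_*)>n$ for all $n$.

Normalize $p$ to obtain $\rho_X$. The Banach–Steinhaus theorem gives a continuous $f$ with $\sup_s|\bar u_{\rho_X}(s)f(x_*)|=\infty$. By (F3) and Lemma 1, $\bar f_T(x_*)$ is almost surely unbounded. Since it is an average of the values $f_t(x_*)$, these are unbounded too. $\square$

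## 6 Dimension one and the last iterate

### 6.1 Convergence of the averaged iterate

**Lemma 3.** *If $\dim X\le1$, there is a universal Mercer kernel on $X$ whose inverse Gram matrices have nonpositive off-diagonal entries and nonnegative row sums.*

*Proof. The graphs.* Let $\Gamma_0$ be a point, and let $\mathcal H_0=\mathbb R$. Given $\Gamma_n\subset[0,1]^n$ and a finite nonempty set $W_n\subset\Gamma_n$, define
$$\Gamma_{n+1}=(\Gamma_n\times\{0,1\})\cup(W_n\times[0,1]).$$
Let $\mathcal H_{n+1}$ consist of the continuous functions on $\Gamma_{n+1}$, absolutely continuous on the new segments, for which
$$\|h\|_{n+1}^2=\tfrac12\|h(\cdot,0)\|_n^2+\tfrac12\|h(\cdot,1)\|_n^2+4^n\sum_{w\in W_n}\int_0^1|\partial_th(w,t)|^2dt$$
is finite.

By induction, $\mathcal H_n$ contains the polynomials and has a bounded, equicontinuous unit ball. It therefore has a continuous reproducing kernel $K_n$. Truncation of values to $[0,1]$ does not increase its norm. We require $W_n$ to be $2^{-n}$-dense in $\Gamma_n$ for the metric $\|K_n(x,\cdot)-K_n(x',\cdot)\|_n$.

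Functions independent of the last coordinate form an isometric copy of $\mathcal H_n$ in $\mathcal H_{n+1}$. A unit vector $h$ orthogonal to this copy satisfies $h(\cdot,0)=-h(\cdot,1)$ and $\|h(\cdot,0)\|_n\le1$. It has a zero on each new segment, so $|h|\le2^{-n}$ there. By the density of $W_n$, $|h|\le2^{1-n}$ everywhere.

Thus $K_{n+1}-K_n$ is a positive semi-definite kernel bounded by $4^{1-n}$. The kernels converge uniformly to a Mercer kernel $K_\infty$ on
$$\Gamma=\{x\in[0,1]^{\mathbb N}:(x_1,\dots,x_n)\in\Gamma_n\text{ for all }n\}.$$
Its RKHS contains all polynomials in finitely many coordinates, so it is universal.

Let $M$ be an inverse Gram matrix of $K_\infty$. It is the limit of the corresponding matrices $M_n$ for $K_n$. Since $y^\top M_ny$ is the least squared norm of an interpolant of $y$, truncating $y$ to $[0,1]$ does not increase it. The same holds for $y^\top My$. Apply this to $y=e_i-te_j$ and to $y=\mathbf1+te_i$, and let $t\downarrow0$. We get $M_{ij}\le0$ for $i\ne j$, and $M\mathbf1\ge0$.

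*The embedding.* It remains to choose the sets $W_n$ so that $X$ embeds in $\Gamma$. Take pairs $(A_n,B_n)_{n\ge0}$ of disjoint closed subsets of $X$ such that any two distinct points lie in the two members of some pair. We construct continuous maps $\varphi_n:X\to\Gamma_n$, starting with the constant map.

By the separation theorem of dimension theory [9], there is a closed set $C$ with $\dim C\le0$ whose complement is the disjoint union of open sets $O_A\supset A_n$ and $O_B\supset B_n$. Each point of $\Gamma_n$ has arbitrarily small star-shaped neighborhoods in $\Gamma_n$. We can therefore split $C$ into finitely many compact pieces $C_i$, with disjoint open neighborhoods $O_i$, such that each $\varphi_n(O_i)$ lies in a star-shaped subset of $\Gamma_n$ of diameter at most $2^{-n-2}$. Denote its center by $w_i$.

Choose continuous $\chi_i:X\to[0,1]$, supported in $O_i$ and equal to one near $C_i$. The map
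$$\varphi_n'=\varphi_n+\sum_i\chi_i(w_i-\varphi_n)$$
takes values in $\Gamma_n$ and is within $2^{-n-2}$ of $\varphi_n$. Near $C$ it takes only the values $w_i$.

There is a continuous $\psi_n:X\to[0,1]$ equal to $0$ on $A_n$ and $1$ on $B_n$, which takes intermediate values only in this neighborhood of $C$. For instance, truncate $\frac12\mp N\operatorname{dist}(\cdot,C)$ to $[0,1]$, with $N$ large and the minus sign on $O_A$. If $C$ is empty, take the indicator of $O_B$.

Let $W_n$ contain all $w_i$ and be as dense as required above. Then $\varphi_{n+1}=(\varphi_n',\psi_n)$ maps $X$ into $\Gamma_{n+1}$.

Each coordinate converges uniformly, giving a continuous map $\varphi:X\to\Gamma$. Its $(n+1)$-st coordinate is within $1/4$ of $\psi_n$, so $\varphi$ is injective. The kernel $K_\infty(\varphi(x),\varphi(x'))$ has the stated properties. $\square$

**Proof of Theorem 4.** Use the kernel of Lemma 3. First let $\mu$ have finite support $S$. On $\mathbb R^S$, the inverse of $L_\mu$ is $\mathcal A=\operatorname{diag}(\mu)^{-1}M$, where $M$ is the inverse Gram matrix. By Lemma 3, $e^{-r\mathcal A}$ has nonnegative entries and row sums at most one.

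Let $J_k$ be the Bessel function of order $k$. Termwise integration gives
$$q(s/a)=\int_0^\infty e^{-ra}J_2(2\sqrt{sr})\,\frac{dr}r\qquad(a>0).$$
The constant $c_0=\int_0^\infty|J_2(2\sqrt r)|\,dr/r$ is finite, since $J_2(z)$ is $O(z^2)$ at zero and $O(z^{-1/2})$ at infinity [11]. The matrix $\mathcal A$ is diagonalizable with positive eigenvalues, so we may substitute it for $a$. This yields
$$\max_S|\bar u_\mu(s)f|\le c_0\|f\|_\infty.$$

For any $x\in X$, approximate $\rho_X$ weakly by finitely supported measures charging $x$. By (F1), $\|\bar u_{\rho_X}(s)f\|_\infty\le c_0\|f\|_\infty$ for all $f\in\mathcal C(X)$. Together with (F2), this gives, for each $h\in\mathcal H_K$,
$$\limsup_{s\to\infty}\sup_{\operatorname{supp}\rho_X}|\bar u_{\rho_X}(s)f_\rho-f_\rho|\le(c_0+1)\|f_\rho-h\|_\infty.$$
The right-hand side can be made arbitrarily small. Lemma 1 completes the proof. $\square$

**Proof of Corollary 1.** Theorem 4 gives $1\Rightarrow3$, and $3\Rightarrow2$ is immediate. A machine as in statement 2 is finitely consistent, so Theorem 1 gives $2\Rightarrow1$.

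For the kernel of Lemma 3 and $x\notin S$, the weights in $I_Sf(x)$ are $-M_{xj}/M_{xx}$, where $M$ is the inverse Gram matrix on $S\cup\{x\}$. They are nonnegative and sum to at most one. Hence $1\Rightarrow4$. Finally, (3.2) holds with $B=\mathcal C(X)$ whenever $\dim X\ge2$, so $4\Rightarrow1$. $\square$

### 6.2 Divergence of the last iterate

**Proof of Theorem 5.** Let $X'$ be the set of condensation points of $X$. It is nonempty, closed and has no isolated points. Let $M(\mu,s,x)$ be the norm of $f\mapsto u_\mu(s)f(x)$ on $\mathcal C(X)$. For nonempty relatively open $V\subset X'$ and $N\ge1$, the set
$$\mathcal O_{V,N}=\{\mu:M(\mu,s,x)>N\text{ for some }s>0,\ x\in V\}$$
is weakly open in the space of probability measures, by (F1).

It suffices to show that each $\mathcal O_{V,N}$ is dense. Baire's theorem then gives a measure $\rho_X$ of full support lying in all these sets, for $V$ in a countable base and $N\in\mathbb N$. As in Proposition 1, there are $f\in\mathcal C(X)$ and $x_*$ with $\sup_s|u_{\rho_X}(s)f(x_*)|=\infty$. The theorem follows from (F3) and Lemma 1.

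Suppose instead that $M(\mu,s,x)\le N$ for all $s$, all $x\in V$ and all $\mu$ in a nonempty open set. This set contains a measure with finite support $S_0$. For each finite $A\supset S_0$, it also contains a measure $\mu_A$ with support $A$.

*Step 1: two consequences.* Letting $s\to\infty$ gives
$$\Lambda_{\mathcal C(X)}(A,x)\le N\qquad(x\in V).\tag{6.1}$$

Next, let $m=\sum_jm_j\delta_{a_j}$ be a positive measure on finitely many points of $V\setminus A$. On the finite dimensional span of the kernel sections at $A\cup\{a_j\}$, put $\Pi=I-P_A$. This is the projection onto $\ker L_{\mu_A}$. As $\varepsilon\to0$,
$$(I+L_{\mu_A}/\varepsilon+L_m)^{-1}\to\Pi(I+\Pi L_m\Pi)^{-1}\Pi.$$
Applying the continuous function $r\mapsto e^{1-1/r}$ on $[0,1]$ gives
$$e^{-(L_{\mu_A}/\varepsilon+L_m)}\to\Pi e^{-\Pi L_m\Pi}\Pi.$$

For small $\varepsilon$, the normalization of $\mu_A+\varepsilon m$ lies in our open set. Testing on functions that vanish on $A$, we obtain
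$$\|e^{-\mathbf L}\|_{\ell^\infty\to\ell^\infty}\le N+1,\qquad\mathbf L_{ij}=m_j\,(K_{a_j}-P_AK_{a_j})(a_i).\tag{6.2}$$

*Step 2: choice of points.* For distinct $y,z\notin S_0$, let $p(\cdot;y,z)$ be the interpolant on $S_0\cup\{y,z\}$ of the data equal to one at $y$ and zero elsewhere. It is continuous in its three arguments, and $|p(x;y,z)|\le N$ for $x\in V$ by (6.1).

With $G_z=K_z-P_{S_0}K_z$, exact interpolation of $G_z$ gives
$$G_z(x)=G_z(y)p(x;y,z)+G_z(z)p(x;z,y).$$
Fix $n$. By continuity there is therefore a nonempty relatively open $V_0\subset V\setminus S_0$ such that
$$|p(x;y,z)+p(x;z,y)-1|\le1/n\qquad(x,y,z\in V_0,\ y\ne z).$$

For $j=1,\dots,n$, choose two distinct points of $V_{j-1}$. Toss a fair coin to name one of them $a_j$ and the other $c_j$. Then choose a relatively open neighborhood $V_j\subset V_{j-1}\setminus\{a_j\}$ of $c_j$ such that, for $x,z\in V_j$ and $i<j$,
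$$|p(x;a_j,z)|\le1/n,\qquad|p(a_i;a_j,z)-p(a_i;a_j,c_j)|\le1/n.$$
This is possible because $p(c_j;a_j,c_j)=0$.

Fix $\tau>0$. In (6.2) take $A=S_0\cup\{c_n\}$ and $m_j=2\tau/(n\|K_{a_j}-P_AK_{a_j}\|_K^2)$. Then
$$\mathbf L_{ij}=\frac{2\tau}{n}\,p(a_i;a_j,c_n),\qquad\|\mathbf L\|_{\ell^\infty\to\ell^\infty}\le2\tau N.$$
The factor $p(a_i;a_j,c_n)$ is $O(1/n)$ for $j<i$ and equals one for $j=i$. For $j>i$ it is $\frac12+\xi_{ij}+O(1/n)$, where
$$\xi_{ij}=\tfrac12\big(p(a_i;a_j,c_j)-p(a_i;c_j,a_j)\big).$$
For each $i$, the $\xi_{ij}$ are martingale differences in $j$, bounded by $N$.

*Step 3: a Volterra limit.* For $\phi\in\mathcal C[0,1]$, write $\phi^{(n)}=(\phi(i/n))_{i\le n}$ and $\mathcal V\phi(t)=\int_t^1\phi$. Azuma's inequality [1] and a union bound over $i$ show that
$$\|\mathbf L\phi^{(n)}-(\tau\mathcal V\phi)^{(n)}\|_\infty\to0\qquad\text{in probability as }n\to\infty.$$
Since $\mathbf L$ is uniformly bounded, this convergence extends to each power and then to the exponential series. Thus (6.2) implies $\|e^{-\tau\mathcal V}\|\le N+1$ on $\mathcal C[0,1]$, for every $\tau>0$.

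However, summing the series gives
$$e^{-\tau\mathcal V}\phi(0)=\phi(0)-\int_0^1\sqrt{\tau/t}\,J_1(2\sqrt{\tau t})\,\phi(t)\,dt.$$
This functional has norm $1+\int_0^{2\sqrt\tau}|J_1(r)|\,dr$. The norm tends to infinity with $\tau$, because $J_1(r)=\sqrt{2/(\pi r)}\cos(r-3\pi/4)+O(r^{-3/2})$ [11]. This contradiction completes the proof. $\square$
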